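\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{LP}{The Local Problem}
\newtheorem*{GP}{The Global Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\gw}{\omega}
\newcommand{\Hinf}{H_\infty}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[Minimal Internal Models and Redundant Inputs]{Minimal Internal Models for Generic Stable Plants with Redundant Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

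\begin{abstract}
To track a sinusoid under arbitrary small perturbations of a plant with $p$ outputs, a controller needs $p$ copies of that sinusoid. We study how this number changes when the uncertainty is parametric and the plant has $(1+\eps)p$ inputs. We consider linear time-invariant controllers, a given reference signal, and stable plants whose responses at the reference frequencies are linear combinations, with generic matrix coefficients, of finitely many analytic functions of the parameters. If $\eps=0$, a single uncertain parameter forces all $p$ copies. If $\eps>0$ and $p$ is large, a number of copies independent of $p$ suffices to stabilize and regulate all the plants over any compact parameter set. For sets with nonempty interior, the minimal number is asymptotic to $\gamma(d/\eps)^d/d!$ as $\eps\to0$ and $p\eps^d\to\infty$, where $d$ and $\gamma$ are the dimension and the degree of an algebraic variety describing the uncertainty. For $d$ affine parameters, $\eps=d/n$, and $p$ a large multiple of the integer $n$, it is exactly $\binom{n+d-1}{d}$.
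\end{abstract}

\maketitle

\section{Introduction}

In robust output regulation, one error feedback controller should make every plant in a class track a reference signal
\begin{equation}\label{eq:yref}
y_{\rm ref}(t)=\sum_{k=1}^q a_ke^{i\gw_kt},\qquad a_k\in\C^p\setminus\{0\},
\end{equation}
where the $\gw_k\in\R$ are distinct. If the class contains all small perturbations of a nominal plant, each frequency has to appear $p$ times in the controller. This is the internal model principle of Francis and Wonham \cite{FW} and Davison \cite{Dav1}. Paunonen and Pohjolainen \cite{PP} observed that smaller classes may allow fewer copies, and Laakkonen and Paunonen \cite{LP} developed such \emph{reduced order internal models} in the frequency domain. For square plants invertible at $i\gw_k$, the minimal number of copies is the dimension of the span of the steady-state inputs $\widetilde P(i\gw_k)^{-1}a_k$, where $\widetilde P$ runs through the class.

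For square plants a reduction is exceptional. We will see that with just one uncertain parameter this span is generically all of $\C^p$. In this paper we show that the situation is reversed if the number $m$ of inputs exceeds $p$ by any fixed fraction
\[
\eps=(m-p)/p
\]
and $p$ is large. Then generic parametric classes admit internal models whose size does not depend on $p$, and we determine the minimal size.

We consider stable plants $P(\cdot,\theta)$ satisfying
\begin{equation}\label{eq:class}
P(i\gw_k,\theta)=G_k(\theta):=G_{k0}+\sum_{j=1}^Df_j(\theta)G_{kj},\qquad G_{kj}\in\C^{p\times m},
\end{equation}
where the $f_j$ are known analytic functions of an unknown parameter vector $\theta$. All the results described here are for linear time-invariant controllers and for generic coefficients $G_{kj}$, that is, for coefficients outside a proper algebraic set.

The first part of the paper concerns the problem posed in \cite{LP}, in which only the nominal plant has to be stabilized. Let $F=\Span\{1,f_1,\dots,f_D\}$. For fixed $\eps>0$, large $p$, and almost every nominal parameter, we prove that the minimal number of copies equals
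\begin{equation}\label{eq:Phi}
\Phi(\eps)=\min\{\,\dim V\mid \dim(FV)\le(1+\eps)\dim V\,\}.
\end{equation}
Here $V$ runs through the nonzero finite-dimensional subspaces of the algebra generated by $F$, and $FV$ is the span of the products. Thus the size of the internal model is the \emph{F{\o}lner function} of this algebra, evaluated at the fraction of spare inputs.

In that problem a large perturbation may destabilize the loop, as happens in the example of \cite{LP}. The second part of the paper removes this possibility. We construct controllers
\begin{equation}\label{eq:C}
C(s)=-\eta\sum_{k=1}^q\frac{H_kL_k}{s-i\gw_k}
\end{equation}
for which $L_kG_k(\theta)H_k$ is a small triangular matrix with unit diagonal for \emph{every} $\theta$. Such a controller stabilizes and regulates all the plants over any compact parameter set $\Theta$, and only the scalar gain $\eta$ depends on $\Theta$.

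In the third part we show that these controllers are asymptotically minimal. Let $N_k(\Theta)$ be the least number of copies of $i\gw_k$ in a controller that stabilizes and regulates all the plants with $\theta\in\Theta$, where $\Theta$ is compact with nonempty interior. Our main result, Theorem~\ref{thm:main}, states that
\begin{equation}\label{eq:law}
N_k(\Theta)\sim\frac{\gamma}{d!}\Bigl(\frac d\eps\Bigr)^d\qquad\text{as }\eps\to0\text{ and }p\eps^d\to\infty,
\end{equation}
uniformly in $\Theta$. Here $d$ and $\gamma$ are the dimension and the degree of the Zariski closure of the range of $(f_1,\dots,f_D)$. For $d$ affine parameters, $\eps=d/n$, and $p$ a large multiple of $n$, we obtain the exact value $\binom{n+d-1}{d}$. For instance, with three affine parameters and $m=2p$, ten copies are necessary and sufficient for every even $p\ge300$, however large the parameter range is.

The closest earlier work is \cite{LP}. For nonsquare plants, \cite[Thm.~3.2]{LP} bounds the rank of the internal model from below by the least dimension of a subspace containing a steady-state input for each plant. That dimension is not evaluated there for nonsquare plants, and the bound is shown to be attained only for square ones. The minimal reduced order controller of \cite[Sec.~4.1]{Pau} also assumes invertibility. For time-varying plants, Zha and Zhang \cite{ZZ} relate finite-dimensional internal models to finite linear parametrizations of the steady-state input. Low-gain controllers of the type \eqref{eq:C} go back to \cite{Dav2,HP,RW}. The idea that extra channels generically give polynomial inverses, of lower degree when there is more redundancy, is familiar from filter banks \cite{LFD,SB}. F{\o}lner functions of algebras are studied, up to constant factors, in \cite{DA}. To find the sharp constant we adapt Ruzsa's combination of the Pl\"unnecke and Brunn--Minkowski inequalities \cite{Ruz}, using Petridis' argument \cite{Pet} in the linear form due to Lecouvey \cite{Lec}, and valuations as in \cite{KK}.

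\section{The Robust Output Regulation Problem}

We write $\C_+$ for the open right half-plane and call a matrix function \emph{stable} if its entries are in $\Hinf(\C_+)$. The range and the pseudoinverse of a matrix $A$ are $\ran(A)$ and $A^+$, and $e_j$ is the $j$th standard basis vector. Dimensions and spans are over $\C$ unless stated otherwise.

\subsection{The Class of Perturbations}

Let $\Omega\subset\R^\nu$ be open and connected. Let $f_0=1,f_1,\dots,f_D$, with $D\ge1$, be linearly independent real-analytic functions $\Omega\to\C$, and let $F$ be their span. We consider $p\times m$ plants $P(\cdot,\theta)$, $\theta\in\Omega$, with $m\ge p\ge2$, under the following standing assumptions.
\begin{itemize}
\item The plants are stable and depend continuously on $\theta$ in the $\Hinf$ norm.
\item Each plant is analytic at the points $i\gw_k$, and \eqref{eq:class} holds, so that $G_k\in F^{p\times m}$.
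\end{itemize}
An example is $P(s,\theta)=\sum_jf_j(\theta)P_j(s)$ with stable rational $P_j$. By interpolation, any $G_1,\dots,G_q$ occur in this way.

A statement holds for \emph{generic} $G_k$ if it holds whenever each $G_k$ lies outside a proper algebraic subset of $F^{p\times m}$. These subsets may depend on $F$, $p$, $m$ and $a_k$, but not on a parameter set $\Theta$ or on the values of the plants away from $i\gw_k$.

For spaces $V,W$ of functions, $VW$ is the span of the products of their elements. Set $F^0=\C$, $F^{j+1}=FF^j$, and $h(j)=\dim F^j$, with $F^{-1}=\{0\}$. Since $\Omega$ is connected, $\mc A=\bigcup_jF^j$ is an integral domain. It is the coordinate ring of the Zariski closure $X\subset\C^D$ of the range of $(f_1,\dots,f_D)$, so $X$ is irreducible. Let $d\ge1$ and $\gamma$ be the dimension and the degree of $X$. We use two standard facts about the graded algebra $\bigoplus_jF^j$, see \cite{Eis}. First, $h(j)$ is a polynomial for large $j$, and
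\begin{equation}\label{eq:hilbert}
h(j)=\gamma j^d/d!+O(j^{d-1}).
\end{equation}
Second, by Noether normalization this algebra is a finite module over the subalgebra generated by $d+1$ elements of degree one. Hence we can fix a space $E=\Span\{x_0,\dots,x_d\}\subset F$ and an integer $c\ge0$ such that
\begin{equation}\label{eq:noether}
F^j=E^{j-c}F^c,\qquad j\ge c.
\end{equation}
In the \emph{affine case} $F=\Span\{1,\theta_1,\dots,\theta_d\}$ we have $D=d$, $\gamma=1$ and $h(j)=\binom{j+d}{d}$, and we take $E=F$ and $c=0$.

For integers $\sigma\ge1$ define
\[
\tau(\sigma)=\min\{\,\dim(FV)\mid V\subset\mc A,\ \dim V=\sigma\,\}.
\]
We have $\tau(\sigma)>\sigma$. Indeed, $V\subset FV$, and if equality held, multiplication by $f_1$ would have an eigenvector in $V$ and $f_1$ would be constant. The function \eqref{eq:Phi} is $\Phi(\eps)=\min\{\sigma\mid\tau(\sigma)\le(1+\eps)\sigma\}$. It is nonincreasing, and it is finite for $\eps>0$ because $h(j+1)/h(j)\to1$.

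\subsection{Local and Global Robust Regulation}

A controller is an $m\times p$ matrix function $C$ that is meromorphic in $\C_+$ and at the points $i\gw_k$. With the sign convention of \cite{LP}, it \emph{stabilizes} a plant $P$ if $S=(I-PC)^{-1}$, $SP$, $CS$ and $I+CSP$ are stable. It \emph{regulates} $P$ if $S(s)\sum_k(s-i\gw_k)^{-1}a_k$ is stable.

\begin{LP}
Given $\theta_0\in\Omega$, find a controller that stabilizes $P(\cdot,\theta_0)$ and regulates each $P(\cdot,\theta)$, $\theta\in\Omega$, that it stabilizes.
\end{LP}

\begin{GP}
Given a compact set $\Theta\subset\Omega$ with nonempty interior, find a controller that stabilizes and regulates $P(\cdot,\theta)$ for all $\theta\in\Theta$.
\end{GP}

The local problem is the one studied in \cite{LP}. By the small gain theorem its solutions stabilize all the plants with $\theta$ near $\theta_0$. Thus a solution of either problem stabilizes and regulates the plants over a nonempty open set of parameters.

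To count the copies in a controller with poles of any order, define
\[
\mc K_k(C)=\{\,(Cz)(i\gw_k)\mid z\text{ and }Cz\text{ are analytic at }i\gw_k,\ z(i\gw_k)=0\,\}\subset\C^m.
\]
We call $\dim\mc K_k(C)$ the \emph{number of copies} of $i\gw_k$ in $C$. It is the number of negative exponents in the local Smith--McMillan form of $C$. For rational $C$ it is therefore the number of Jordan chains at $i\gw_k$ in a minimal realization. If the pole is simple, then $\mc K_k(C)$ is the range of the residue. We denote by $N_k(\Theta)$ the least number of copies of $i\gw_k$ in a solution of the global problem, with $N_k(\Theta)=\infty$ if there is no solution.

\section{Characterization of the Minimal Order in the Local Problem}\label{sec:local}

We begin with a version of \cite[Thm.~3.1]{LP} that is expressed in terms of $\mc K_k(C)$ and also records what stability requires.

\begin{lemma}\label{lem:char}
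If $C$ stabilizes $P(\cdot,\theta)$, then $G_k(\theta)$ is injective on $\mc K_k(C)$ for every $k$. In this case $C$ regulates $P(\cdot,\theta)$ if and only if $a_k\in G_k(\theta)\mc K_k(C)$ for every $k$.
\end{lemma}

\begin{proof}
Write $P=P(\cdot,\theta)$. The functions $S$ and $CS$ are meromorphic at $i\gw_k$ and bounded in $\C_+$, so they are analytic at $i\gw_k$. Regulation is therefore equivalent to $S(i\gw_k)a_k=0$ for all $k$.

Let $u=(Cz)(i\gw_k)\in\mc K_k(C)$, with $z$ as in the definition. Then $w=(I-PC)z$ is analytic at $i\gw_k$ and $w(i\gw_k)=-G_k(\theta)u$. Evaluating $Cz=CSw$ and $z=Sw$ gives
\[
u=-(CS)(i\gw_k)G_k(\theta)u,\qquad S(i\gw_k)G_k(\theta)u=0.
\]
The first identity proves injectivity, and the second proves that the range condition is sufficient. Conversely, if $S(i\gw_k)a_k=0$, then $z=-Sa_k$ is admissible in the definition of $\mc K_k(C)$. It gives $w=-a_k$ and so $G_k(\theta)u=a_k$.
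\end{proof}

The next theorem shows that the minimal order in the local problem has a generic value, and bounds this value from both sides in terms of $\tau$.

\begin{theorem}\label{thm:local}
There is an integer $\mu=\mu(F,p,m)\in\{1,\dots,p\}$ with the following properties.
\begin{enumerate}[(i)]
\item For generic $G_k$, a controller that stabilizes and regulates the plants over a nonempty open subset of $\Omega$ has at least $\mu$ copies of each $i\gw_k$.
\item For generic $G_k$ and almost every $\theta_0\in\Omega$, the local problem has a solution of the form \eqref{eq:C} with exactly $\mu$ copies of each $i\gw_k$.
\item We have
\begin{equation}\label{eq:lower}
\mu(m-\mu)\ge(p-\mu)\tau(\mu),
\end{equation}
and $\mu\le\sigma$ for every $\sigma$ such that $m\sigma>(p-1)\tau(\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work with one frequency at a time and omit $k$. After multiplying $G$ and $a$ by a constant invertible matrix, we may assume $a=e_1$. Let $G'\in F^{(p-1)\times m}$ consist of the last $p-1$ rows of $G$.

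Call a subspace $\mc K\subset\C^m$ \emph{deficient} if $G'(\theta)$ is noninjective on $\mc K$ for all $\theta\in\Omega$. This is a condition on minors, so by analyticity it suffices to check it on a nonempty open set. For $\sigma\le p$, let $Y_\sigma$ be the set of those $G'$ that have a deficient subspace of dimension $\sigma$. It is the projection of an algebraic set along a Grassmannian, and hence it is algebraic. Moreover,
\[
\emptyset=Y_0\subset Y_1\subset\dots\subset Y_p=F^{(p-1)\times m}.
\]
Define $\mu$ as the least $\sigma$ for which $Y_\sigma$ is the whole space.

We first prove (i). By Lemma~\ref{lem:char}, $e_1\in G(\theta)\mc K(C)$ on an open set, so $\mc K(C)$ is deficient. If $G'\notin Y_{\mu-1}$, its dimension is at least $\mu$.

We turn to (iii). Suppose $m\sigma>(p-1)\tau(\sigma)$, and choose $V$ with $\dim V=\sigma$ and $\dim(FV)=\tau(\sigma)$. For every $G'$, the map $u\mapsto G'u$ from $V^{m\times1}$ to $(FV)^{(p-1)\times1}$ has a nonzero element $u$ in its kernel. The values of $u$ span a deficient subspace of dimension at most $\sigma$. Thus $\mu\le\sigma$.

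To prove \eqref{eq:lower}, let $G'\notin Y_{\mu-1}$ and take a deficient subspace $\mc K$ of dimension $\mu$. Write $\mc K=\ran(H)$, where some $\mu$ rows of $H\in\C^{m\times\mu}$ form the identity matrix. No hyperplane of $\mc K$ is deficient. Hence $G'H$ has rank exactly $\mu-1$ over the field of fractions of $\mc A$. Choose a set $J$ of $\mu-1$ rows that are independent over this field. Let $v\in\mc A^{\mu\times1}$ be the vector of signed maximal minors of these rows, with $v=1$ if $\mu=1$. Then $v$ spans the kernel of $G'H$ over the field of fractions. The entries of $v$ are linearly independent over $\C$, because otherwise the values of $Hv$ would lie in a hyperplane of $\mc K$, and that hyperplane would be deficient.

Now fix $J$ and the position of the identity rows of $H$. Then $v$ is a polynomial function of $H$ and of the rows $G'_J$ of $G'$ indexed by $J$. Let $Z$ be the constructible set of pairs $(H,G')$ for which $v$ has linearly independent entries and $G'Hv=0$. Put $\ell=\dim F^{1\times m}$. The pair $(H,G'_J)$ varies in a space of dimension $\mu(m-\mu)+(\mu-1)\ell$. Once it is fixed, each of the remaining $p-\mu$ rows of $G'$ lies in the kernel of the linear map $g\mapsto gHv$ on $F^{1\times m}$. Since $H$ is injective, the range of this map is $FV$, where $V$ is the $\mu$-dimensional span of the entries of $v$. Consequently,
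\[
\dim Z\le\mu(m-\mu)+(\mu-1)\ell+(p-\mu)(\ell-\tau(\mu)).
\]
The projections of the finitely many sets $Z$ cover the complement of $Y_{\mu-1}$, which has dimension $(p-1)\ell$. This proves \eqref{eq:lower}.

Finally we prove (ii). Let $\mc G$ be the set of $G$ for which there exists $H\in\C^{m\times\mu}$ such that $\rank(G'(\theta)H)<\mu$ for all $\theta$ and $\rank(G(\theta)H)=\mu$ for some $\theta$. By Chevalley's theorem $\mc G$ is constructible. If $G'\notin Y_{\mu-1}$ and $H,v$ are as above, then $G\in\mc G$ whenever the first row $g$ of $G$ satisfies $gHv\ne0$. This excludes only a proper subspace of first rows. Hence $\mc G$ is dense, and being constructible it contains a nonempty Zariski open set.

For $G\in\mc G$ and almost every $\theta_0$, the matrix $G(\theta_0)H$ is injective. Return to the original coordinates and set $L_k=(G_k(\theta_0)H_k)^+$ at each frequency, so that $L_kG_k(\theta_0)H_k=I$. By Lemma~\ref{lem:lowgain} below, \eqref{eq:C} stabilizes $P(\cdot,\theta_0)$ for small $\eta>0$. The space $\mc K_k(C)=\ran(H_k)$ is deficient and has dimension $\mu$. Suppose $C$ stabilizes $P(\cdot,\theta)$. By deficiency, $G_k(\theta)$ maps a nonzero vector of $\mc K_k(C)$ to a multiple of $a_k$. By the injectivity in Lemma~\ref{lem:char} this multiple is nonzero, and the same lemma shows that $C$ regulates $P(\cdot,\theta)$.
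\end{proof}

If $m>p$, part (iii) gives
\begin{equation}\label{eq:sandwich}
\mu\le\Phi\Bigl(\frac{m-p}{p}\Bigr),\qquad\text{and}\qquad\mu\ge\Phi\Bigl(\frac{m-p}{p-\mu}\Bigr)\quad\text{if }\mu<p.
\end{equation}
In several cases the bounds determine $\mu$ exactly.

\begin{corollary}\label{cor:local}
The generic minimal order $\mu$ has the following values.
\begin{enumerate}[(i)]
\item If $m=p$, then $\mu=p$.
\item If $\eps>0$ is fixed and $m=\lceil(1+\eps)p\rceil$, then $\mu=\Phi(\eps)$ for all sufficiently large $p$.
\item For one affine parameter, $\mu=\lceil p/(m-p+1)\rceil$ for all $m\ge p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{eq:lower} and $\tau(\mu)>\mu$. In (ii) we have $\mu\le\Phi(\eps)$ by \eqref{eq:sandwich}. Each of the finitely many $\sigma<\Phi(\eps)$ satisfies $\tau(\sigma)/\sigma>1+\eps=\lim_{p\to\infty}(m-\sigma)/(p-\sigma)$, and so violates \eqref{eq:lower} for large $p$. In (iii) we have $\tau(\sigma)=\sigma+1$. Then \eqref{eq:lower} reads $\mu(m-p+1)\ge p$, and $m\sigma>(p-1)\tau(\sigma)$ reads $\sigma(m-p+1)\ge p$.
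\end{proof}

Thus, for one affine parameter, a single spare input halves the generic internal model in the local problem. This case reflects the generic Kronecker structure of the pencil $G'$.

\section{Controller Design}\label{sec:design}

We now solve the global problem. The steady-state input will be a polynomial of degree less than $n$ in $f_1,\dots,f_D$, and its coefficient vectors will span the internal model. The relations between the monomials will then be used to make the loop gain triangular.

\subsection{The Design Procedure}

For an integer $n>c$ put
\[
\sigma_n=h(n-1),\qquad b_n=\max_{0\le j<n}\bigl(h(j)-h(j-1)\bigr).
\]
A basis of $F^j$ can be extended to a basis of $F^{j+1}$ by adding products of its elements with the functions $f_1,\dots,f_D$. Hence $F^{n-1}$ has a basis $v=(v_1,\dots,v_{\sigma_n})^T$ with $v_1=1$ and
\[
v_j=f_{\iota(j)}v_{\pi(j)},\qquad\pi(j)<j,\qquad j=2,\dots,\sigma_n.
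\]
Let $M\in F^{\sigma_n\times\sigma_n}$ have first row $e_1^T$ and $j$th row $e_j^T-f_{\iota(j)}e_{\pi(j)}^T$ for $j\ge2$. Then $M(\theta)$ is lower triangular with unit diagonal, and $Mv=e_1$.

\begin{theorem}\label{thm:design}
Let $n>c$ and assume that
\begin{equation}\label{eq:sizes}
p\ge\max\{nb_n,D\sigma_n\},\qquad m-p\ge Db_n+d\Bigl\lceil\frac{p-nb_n}{n-c}\Bigr\rceil.
\end{equation}
For generic $G_k$ the following steps can be carried out.
\begin{enumerate}
\item Find $H_k\in\C^{m\times\sigma_n}$ such that $G_kH_kv=a_k$ on $\Omega$ and every row of $M$ is a linear combination, with constant coefficients, of the rows of $G_kH_k$.
\item Find $L_k\in\C^{\sigma_n\times p}$ such that $L_kG_kH_k=M$ on $\Omega$.
\end{enumerate}
For every compact $\Theta\subset\Omega$ there is then $\eta^*>0$ such that, for $0<\eta\le\eta^*$, the controller \eqref{eq:C} stabilizes and regulates $P(\cdot,\theta)$ for all $\theta\in\Theta$. It contains exactly $\sigma_n$ copies of each $i\gw_k$.
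\end{theorem}

We prove the theorem through three lemmas. Lemma~\ref{lem:lowgain} gives stability. Lemma~\ref{lem:toeplitz} provides matrices with right inverses of low degree, and Lemma~\ref{lem:generic} uses them to justify step 1. Both steps amount to solving linear equations, because the spanning property in Lemma~\ref{lem:generic} holds for almost every solution of $G_kH_kv=a_k$ once it holds for one.

\subsection{Closed-Loop Stability}

The following is a low-gain result of the kind proved in \cite{HP,RW,LP}, made uniform in the parameter.

\begin{lemma}\label{lem:lowgain}
Let $\Theta\subset\Omega$ be compact. Assume that the eigenvalues of the square matrices $L_kG_k(\theta)H_k$ have positive real parts for all $k$ and all $\theta\in\Theta$. Then for all sufficiently small $\eta>0$ the controller \eqref{eq:C} stabilizes $P(\cdot,\theta)$ for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
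Let $\bH=[H_1,\dots,H_q]$, let $\bL$ be the block column formed by the $L_k$, and let $\Delta(s)$ be block diagonal with blocks $\eta^{-1}(s-i\gw_k)I$. Then $C=-\bH\Delta^{-1}\bL$. Put $A=\Delta+\bL P\bH$, where $P=P(\cdot,\theta)$. We claim that $A$ has a uniformly bounded inverse for $s\in\C_+$, $\theta\in\Theta$ and small $\eta>0$.

If not, there are $\eta_j\to0$, $s_j\in\C_+$, $\theta_j\to\theta\in\Theta$ and unit vectors $\xi^{(j)}\to\xi$ such that $A\xi^{(j)}\to0$, with $A$ evaluated at $(s_j,\theta_j,\eta_j)$. Since $\bL P\bH$ is uniformly bounded, $\eta_j^{-1}(s_j-i\gw_l)\xi_l^{(j)}$ is bounded for each block $l$. Choose $k$ with $\xi_k\ne0$. Along a subsequence, $\eta_j^{-1}(s_j-i\gw_k)\to\lambda$ with $\operatorname{Re}\lambda\ge0$. In particular $s_j\to i\gw_k$. This forces $\xi_l=0$ for $l\neq k$, and by the standing assumptions $P(s_j,\theta_j)\to G_k(\theta)$. The $k$th block row now gives
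\[
(\lambda I+L_kG_k(\theta)H_k)\xi_k=0,
\]
which contradicts the assumption on the eigenvalues.

Thus $Q=-\bH A^{-1}\bL$ is stable. Multiplying out gives $Q(I-PC)=C$ and $(I+PQ)(I-PC)=I$. Hence $S=I+PQ$ and $CS=Q$. As $P$ is stable, all four closed-loop transfer functions are stable.
\end{proof}

\subsection{Solvability of the Design Equations}

For $y=(y_0,\dots,y_r)$, let $T_n(y)$ be the $n\times(n+r)$ banded Toeplitz matrix defined by
\[
(T_n(y)u)_j=y_0u_j+y_1u_{j+1}+\dots+y_ru_{j+r},\qquad j=1,\dots,n.
\]
The next fact is classical and also follows from the Buchsbaum--Rim complex \cite{Eis}. We include a direct proof.

\begin{lemma}\label{lem:toeplitz}
If $y_0,\dots,y_r$ are indeterminates, then $T_n(y)$ maps the vectors of homogeneous polynomials of degree $n-1$ bijectively onto the vectors of homogeneous polynomials of degree $n$.
\end{lemma}

\begin{proof}
The dimensions agree, since $(n+r)\binom{n-1+r}{r}=n\binom{n+r}{r}$. We prove injectivity by induction on $n+r$. The case $r=0$ is clear. Let $r\ge1$ and $T_n(y)u=0$. Setting $y_r=0$ and using the induction hypothesis, we find $u_j=y_ru_j'$ for $j<n+r$. If $n=1$, these entries are constants and hence zero. If $n>1$, the first $n-1$ equations say that $T_{n-1}(y)u'=0$, so they are zero by induction. The last equation then gives $u_{n+r}=0$.
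\end{proof}

Substitute for $y_0,\dots,y_r$ elements of $F$ that span a space $W$. By the lemma, $T_{n'}(y)$ maps the vectors over $W^{n'-1}$ onto the vectors over $W^{n'}$. For $n'\le n$ we may multiply by elements of $F^{n-n'}$. It follows that $T_{n'}(y)$ maps the vectors over $F^{n-1}$ onto the vectors over $F^n$ whenever $W^{n'}F^{n-n'}=F^n$. In view of \eqref{eq:noether}, this applies to blocks of two kinds:
\begin{enumerate}[(a)]
\item $T_n(y_0,\dots,y_D)$, where $y_0,\dots,y_D$ is a basis of $F$;
\item $T_{n'}(x_0,\dots,x_d)$, where $1\le n'\le n-c$.
\end{enumerate}

\begin{lemma}\label{lem:generic}
Assume \eqref{eq:sizes}, let $a\in\C^p\setminus\{0\}$, and define
\[
\mc S=\{\,w\in F^{1\times\sigma_n}\mid wv\text{ is constant}\,\}.
\]
For generic $G\in F^{p\times m}$, the map $H\mapsto GHv$ from $\C^{m\times\sigma_n}$ to $(F^n)^{p\times1}$ is onto, and there is $H$ such that $GHv=a$ and the rows of $GH$ span $\mc S$.
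\end{lemma}

\begin{proof}
Write $\sigma=\sigma_n$ and $b=b_n$. The assertions are unchanged if $G$ and $a$ are multiplied by a constant invertible matrix, so we may assume $a=e_1$. Let $\mc U$ be the Zariski open set of those $G$ for which $H\mapsto GHv$ is onto. If $GHv=e_1$, then the rows of $GH$ lie in $\mc S$, and they span $\mc S$ exactly when a maximal minor of their coordinate matrix, of size $\dim\mc S$, is nonzero. The map $w\mapsto wv$ from $F^{1\times\sigma}$ to $F^n$ is onto and $h(n)>\sigma$, so
\begin{equation}\label{eq:dimS}
\dim\mc S=(D+1)\sigma-h(n)+1\le D\sigma\le p.
\end{equation}

\emph{Step 1: there are $G^\circ\in\mc U$ and an injective $H^\circ$ with $G^\circ H^\circ v=e_1$.}
By polarization, the powers $g^j$ with $g\in F$ span $F^j$. For $0\le j<n$ we have $\dim(F^j/F^{j-1})\le b$. Hence the $b$-tuples of elements of $F$ whose $j$th powers span $F^j/F^{j-1}$ form a nonempty Zariski open set. Choose nonconstant $g_1,\dots,g_b\in F$ having this property for all $0\le j<n$.

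Form a block diagonal matrix as follows. The first $b$ blocks are of kind (a), and the basis used in the $l$th one begins with $y_0=1$ and $y_1=g_l$. The remaining $p-nb$ rows are filled by $\lceil(p-nb)/(n-c)\rceil$ blocks of kind (b). By \eqref{eq:sizes} this uses at most $m$ columns. After adding zero columns we obtain a matrix $\widehat G\in\mc U$.

For the $l$th block of kind (a), solve $T_n(y)u=e_n$ with $u_j=0$ for $j>n$. Back substitution gives $u_n=1$ and
\[
u_{n-j}\in(-g_l)^j+F^{j-1},\qquad 0\le j<n.
\]
Stack these $b$ vectors and add zeros to obtain $\widehat u\in(F^{n-1})^{m\times1}$. By the choice of the $g_l$, the entries of $\widehat u$ span $F^{n-1}$. Therefore $\widehat u=H^\circ v$ with $H^\circ$ injective. The vector $\widehat G\widehat u$ is constant and nonzero. Multiplying $\widehat G$ by a constant invertible matrix that sends this vector to $e_1$ gives $G^\circ$.

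\emph{Step 2: there is $G^1\in\mc U$ such that $G^1H^\circ v=e_1$ and the rows of $G^1H^\circ$ span $\mc S$.}
Consider the affine space $\mc B=\{G\mid GH^\circ v=e_1\}$. By Step 1, $\mc U\cap\mc B$ is a nonempty Zariski open subset of $\mc B$. Since $H^\circ$ is injective, $GH^\circ$ can be any element of $F^{p\times\sigma}$. By \eqref{eq:dimS} we can choose $G$ so that the first row of $GH^\circ$ is $e_1^T$ and the other rows span the hyperplane $\{w\mid wv=0\}$ of $\mc S$. This $G$ belongs to $\mc B$, and the rows of $GH^\circ$ span $\mc S$. So the spanning property also defines a nonempty Zariski open subset of $\mc B$. Take $G^1$ in the intersection of the two subsets.

\emph{Step 3: generic $G$.}
The linear system $GHv=e_1$ for the entries of $H$ has full row rank at $G^1$. Select a maximal minor that is nonzero at $G^1$, and fix the unknowns not belonging to it at their values in $H^\circ$. Cramer's rule gives a solution $H(G)$ that is rational in $G$, is regular at $G^1$, and satisfies $H(G^1)=H^\circ$. A minor that certifies the spanning property at $G^1$ becomes a nonzero rational function of $G$. Hence both assertions hold on a nonempty Zariski open set.
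\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Since $Mv=e_1$, the rows of $M$ belong to $\mc S$. Lemma~\ref{lem:generic} therefore provides $H_k$, and the coefficients of the linear combinations form $L_k$. The only eigenvalue of $L_kG_k(\theta)H_k=M(\theta)$ is $1$, so Lemma~\ref{lem:lowgain} gives stability over $\Theta$. The invertibility of $M(\theta)$ shows that $H_k$ is injective and $L_k$ is surjective. Thus $\mc K_k(C)=\ran(H_k)$ has dimension $\sigma_n$. Finally $a_k=G_k(\theta)H_kv(\theta)$, and regulation follows from Lemma~\ref{lem:char}.
\end{proof}

\begin{remark}
Suppose the plants, the functions $f_j$ and the reference signal are real. Then the controller of Theorem~\ref{thm:design} can be taken to be real. At a pair of frequencies $\pm\gw_k$ we use complex conjugate matrices. At $\gw_k=0$ the solutions of $G_kH_kv=a_k$ form an affine space defined over $\R$. Its real points are Zariski dense, so one of them has the spanning property, and $L_k$ then solves a real linear system. Almost every real $G_k$ is generic, because a proper complex algebraic set meets the real coefficient space in a null set.
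\end{remark}

\section{The Minimal Order in the Global Problem}\label{sec:main}

We can now compare the lower bound of Section~\ref{sec:local} with the controllers of Section~\ref{sec:design}.

\begin{theorem}\label{thm:main}
Let $\eps=(m-p)/p$ and $\kappa=\gamma d^d/d!$. Each of the following holds for generic $G_k$, simultaneously for all compact $\Theta\subset\Omega$ with nonempty interior and all $k$.
\begin{enumerate}[(i)]
\item If $\eps=0$, then $N_k(\Theta)\ge p$.
\item For every $\eps_0>0$ there are $N$ and $p_0$, depending only on $F$ and $\eps_0$, such that $N_k(\Theta)\le N$ whenever $\eps\ge\eps_0$ and $p\ge p_0$.
\item For every $\delta>0$ there are $\eps_1>0$ and $p_1>0$, depending only on $F$ and $\delta$, such that
\[
(1-\delta)\kappa\eps^{-d}\le\mu\le N_k(\Theta)\le(1+\delta)\kappa\eps^{-d}
\]
whenever $0<\eps\le\eps_1$ and $p\eps^d\ge p_1$.
\item In the affine case, let $n\ge1$ divide $p$, and let $m=p+dp/n$ and $p\ge d\binom{n+d-1}{d}^2$. Then
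\[
N_k(\Theta)=\mu=\binom{n+d-1}{d}.
\]
\end{enumerate}
The upper bounds are achieved for all $k$ by a single controller of the form \eqref{eq:C}.
\end{theorem}

By (iii) and (iv), guaranteed stability over an arbitrarily large parameter set needs asymptotically no more copies than regulation near one nominal plant, and in case (iv) it needs exactly the same number. The proof requires two lemmas on $\Phi$.

\begin{lemma}\label{lem:folner}
We have $\lim_{\eps\to0}\eps^d\Phi(\eps)=\kappa$.
\end{lemma}

\begin{proof}
Since $h$ is eventually a polynomial of degree $d$, we have $h(j+1)/h(j)=1+d/j+O(j^{-2})$. Fix $t>1$ and let $j=\lceil td/\eps\rceil$. For small $\eps$ the space $V=F^j$ is admissible in \eqref{eq:Phi}, and \eqref{eq:hilbert} gives $\limsup\eps^d\Phi(\eps)\le t^d\kappa$. Now let $t\to1$.

For the lower bound, let $V$ attain the minimum in \eqref{eq:Phi}. Choose a nonzero subspace $W\subset V$ minimizing $\lambda=\dim(FW)/\dim W$. Then $\lambda\le1+\eps$. Following \cite{Pet,Lec}, we show by induction on $\dim U$ that
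\begin{equation}\label{eq:petridis}
\dim(UFW)\le\lambda\dim(UW)
\end{equation}
for all finite-dimensional $U\subset\mc A$. This is trivial for $U=\{0\}$. Let $U=U_0\oplus\C g$ and $W_0=\{w\in W\mid gw\in U_0W\}$. Since $\mc A$ is a domain,
\[
\dim(UW)=\dim(U_0W)+\dim W-\dim W_0.
\]
Moreover $gFW_0\subset U_0FW\cap gFW$, and $\dim(FW_0)\ge\lambda\dim W_0$ by the choice of $W$. Hence
\begin{align*}
\dim(UFW)&\le\dim(U_0FW)+\dim(FW)-\dim(FW_0)\\
&\le\lambda\bigl(\dim(U_0W)+\dim W-\dim W_0\bigr),
\end{align*}
which is \eqref{eq:petridis}. Taking for $U$ the powers of $F$ gives
\begin{equation}\label{eq:plunnecke}
\dim(F^jW)\le(1+\eps)^j\dim W,\qquad j\ge0.
\end{equation}

Next we bound these dimensions from below. At a smooth point of $X$, some $d$ of the coordinate functions, shifted by constants, form local coordinates $y_1,\dots,y_d\in F$. As $X$ is irreducible, Taylor expansion embeds $\mc A$ in $\C[[y_1,\dots,y_d]]$. For $g\ne0$, let $\val(g)\in\mathbb Z^d$ be the lexicographically smallest exponent in its expansion. For a subspace $U$, let $\val(U)$ be the set of values on $U\setminus\{0\}$. Gaussian elimination gives $|\val(U)|=\dim U$. We also have $\val(UU')\supset\val(U)+\val(U')$ and $\val(F^d)\supset\{0,1\}^d$.

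For finite nonempty $A,B\subset\mathbb Z^d$, the cardinality of $A+B+\{0,1\}^d$ is the volume of $(A+[0,1]^d)+(B+[0,1]^d)$. By the Brunn--Minkowski inequality this is at least $(|A|^{1/d}+|B|^{1/d})^d$. With $A=\val(W)$ and $B=\val(F^j)$ we obtain
\[
\bigl(\dim(F^{j+d}W)\bigr)^{1/d}\ge(\dim W)^{1/d}+h(j)^{1/d}.
\]
Together with \eqref{eq:plunnecke} and $\dim W\le\Phi(\eps)$, this yields
\[
\bigl((1+\eps)^{(j+d)/d}-1\bigr)\Phi(\eps)^{1/d}\ge h(j)^{1/d}.
\]
For fixed $j$ it follows that $\liminf_{\eps\to0}\eps^d\Phi(\eps)\ge d^dh(j)/(j+d)^d$. By \eqref{eq:hilbert} the right-hand side tends to $\kappa$ as $j\to\infty$.
\end{proof}

In the affine case we use Macaulay's theorem \cite[Sec.~4.2]{BH} in the following form. Among the $\sigma$-dimensional spaces of homogeneous polynomials of a given degree in $y_0,\dots,y_d$, the product with the space of linear forms has the smallest dimension for the span of the first $\sigma$ monomials in the lexicographic order with $y_0>\dots>y_d$.

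\begin{lemma}\label{lem:affine}
In the affine case, $n\tau(\sigma)\ge(n+d)\sigma+1$ whenever $1\le\sigma<\binom{n+d-1}{d}$.
\end{lemma}

\begin{proof}
Let $\dim V=\sigma$, and homogenize the elements of $V$ to a common degree $r\ge n-1$ using $y_0$. The first $\binom{n+d-1}{d}$ monomials of degree $r$ are those divisible by $y_0^{r-n+1}$. By Macaulay's theorem there is therefore a set $A$ of $\sigma$ exponents $\alpha=(\alpha_0,\dots,\alpha_d)$ of total degree $n-1$ such that $\dim(FV)\ge|B|$, where $B=\{\alpha+e_j\mid\alpha\in A,\ 0\le j\le d\}$.

Give the pair $(\alpha,\alpha+e_j)$ the weight $\alpha_j+1$. The total weight at each $\alpha\in A$ is $n+d$. The total weight at $\beta\in B$ is the sum of $\beta_j$ over those $j$ with $\beta-e_j\in A$, which is at most $n$. Hence $(n+d)\sigma\le n|B|$. If equality held, $A$ would be closed under all moves $\alpha\mapsto\alpha+e_j-e_l$ that preserve nonnegativity. It would then contain all $\binom{n+d-1}{d}$ exponents of degree $n-1$, contrary to the assumption on $\sigma$. So the inequality is strict.
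\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:local}(i) gives $N_k(\Theta)\ge\mu$, and Theorem~\ref{thm:design} gives $N_k(\Theta)\le\sigma_n$ whenever \eqref{eq:sizes} holds. The exceptional sets in these theorems do not depend on $\Theta$. Part (i) is now Corollary~\ref{cor:local}(i).

For (ii), fix an integer $n>c+d/\eps_0$. The right-hand side of the second inequality in \eqref{eq:sizes} is at most
\begin{equation}\label{eq:budget}
Db_n+d+dp/(n-c).
\end{equation}
This is less than $\eps_0p$ for large $p$, and the first inequality also holds for large $p$. Thus we can take $N=\sigma_n$.

For (iii), it suffices to consider a sequence of pairs $(p,m)$ along which $\eps\to0$ and $p\eps^d\to\infty$. By \eqref{eq:sandwich} and Lemma~\ref{lem:folner}, $\mu\le\Phi(\eps)=o(p)$. Hence $(m-p)/(p-\mu)\sim\eps$, and the two bounds in \eqref{eq:sandwich} give $\mu\sim\kappa\eps^{-d}$. For the upper bound, fix $t>1$ with $t^d<1+\delta$ and let $n=c+\lceil td/\eps\rceil$. By \eqref{eq:hilbert},
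\[
\sigma_n\sim t^d\kappa\eps^{-d}=o(p),\qquad b_n=O(\eps^{1-d})=o(\eps p),\qquad nb_n=o(p).
\]
The quantity \eqref{eq:budget} is at most $\eps p/t+o(\eps p)$. So \eqref{eq:sizes} eventually holds, and then $N_k(\Theta)\le\sigma_n\le(1+\delta)\kappa\eps^{-d}$.

In (iv) we have $D=d$, $c=0$, $\sigma_n=\binom{n+d-1}{d}$ and $b_n=\binom{n+d-2}{d-1}$. Thus $nb_n\le(n+d-1)b_n=d\sigma_n\le p$, and the second condition in \eqref{eq:sizes} holds with equality. Hence $\mu\le N_k(\Theta)\le\sigma_n$. Suppose $\mu<\sigma_n$. Multiplying \eqref{eq:lower} by $n$ and using Lemma~\ref{lem:affine}, we get
\[
\mu\bigl((n+d)p-n\mu\bigr)\ge(p-\mu)\bigl((n+d)\mu+1\bigr).
\]
This simplifies to $p\le d\mu^2+\mu$. But $d\mu^2+\mu<d(\mu+1)^2\le d\sigma_n^2\le p$, which is a contradiction.
\end{proof}

\begin{remark}
For all $p<m\le2p$, the bounds \eqref{eq:sandwich} give
\[
\min\{p/2,\Phi(2\eps)\}\le\mu\le\min\{p,\Phi(\eps)\}.
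\]
By Lemma~\ref{lem:folner}, $\mu$ is comparable to $\min\{p,\eps^{-d}\}$, with constants depending only on $F$. The condition $p\eps^d\to\infty$ in \eqref{eq:law} is therefore also necessary for a generic class to have an internal model with $o(p)$ copies. It says that the number of spare inputs is large compared with $p^{1-1/d}$.
\end{remark}

\section{Example}

Consider a constant reference $a\ne0$ and the plants
\[
P(s,\theta)=P_0(s)+\theta_1P_1(s)+\theta_2P_2(s),\qquad\theta\in\R^2,
\]
where the $P_j$ are stable and rational. Let $m=2p$, with $p\ge18$ even, and suppose that the matrices $B_j=P_j(0)$ are generic. This is Theorem~\ref{thm:main}(iv) with $d=n=2$, so three integrators are necessary and sufficient.

Take $v=(1,\theta_1,\theta_2)^T$ and $H=[u_0,u_1,u_2]$. Comparing coefficients in $P(0,\theta)Hv(\theta)=a$ gives
\[
\begin{bmatrix}
B_0&0&0\\ B_1&B_0&0\\ B_2&0&B_0\\ 0&B_1&0\\ 0&B_2&B_1\\ 0&0&B_2
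\end{bmatrix}
\begin{bmatrix}u_0\\u_1\\u_2\end{bmatrix}
=\begin{bmatrix}a\\0\\0\\0\\0\\0\end{bmatrix}.
\]
This $6p\times6p$ system is nonsingular by Lemma~\ref{lem:generic}. With $w_1=B_1u_0$, $w_2=B_2u_0$ and $w_3=B_2u_1$ we find
\[
P(0,\theta)H=\begin{bmatrix}a+\theta_1w_1+\theta_2w_2,&-w_1+\theta_2w_3,&-w_2-\theta_1w_3\end{bmatrix}.
\]
By the same lemma the rows of this matrix span the four-dimensional space $\mc S$, which means that $a,w_1,w_2,w_3$ are linearly independent. Choose $L\in\C^{3\times p}$ with $La=e_1$, $Lw_1=-e_2$, $Lw_2=-e_3$ and $Lw_3=0$. Then
\[
LP(0,\theta)H=\begin{bmatrix}1&0&0\\-\theta_1&1&0\\-\theta_2&0&1\end{bmatrix}.
\]
For any prescribed bound on $|\theta|$, the third order controller $C(s)=-\eta HL/s$ with small $\eta>0$ therefore stabilizes every plant and regulates all $p$ outputs.

For comparison, suppose that $p$ of the inputs are discarded so that the square theory of \cite{PP,LP} applies. By Theorem~\ref{thm:main}(i), the resulting class generically needs $p$ integrators even for an arbitrarily small parameter range.

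\section{Conclusions}

We have quantified how spare inputs replace copies of the internal model in generic parametric classes of stable plants. Square classes need all $p$ copies. With a fixed fraction of spare inputs and large $p$, the minimal order in the local problem is a value of the F{\o}lner function of the parameter algebra. The same order suffices for stability and regulation over any compact parameter set, asymptotically in general and exactly in the affine case of Theorem~\ref{thm:main}(iv).

The results concern the order of the internal model only. We have not estimated the admissible gain, the convergence rate or the conditioning of the design equations, and exact tracking is guaranteed only within the class. Models with prescribed zero patterns need not be generic, and their minimal orders may differ. These questions and the global problem for unstable plants remain open.

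\end{document}
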